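\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}[section]
\newcommand{\B}{{\cal B}}
\newcommand{\E}{{\cal E}}
\newcommand{\M}{{\cal M}}
\newcommand{\F}{{\cal F}}
\newcommand{\Sm}{{\cal S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{The maximal speedup of iterative splitting methods for Stieltjes matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Novati, Tagliaferro and Zennaro (2024) introduced a class of iterative methods in
which the elements of the Jacobi matrix are applied in an arbitrary order, once per
cycle. We allow each element to be applied up to $k$ times, for any $k$, count the
cycle as $k$ Jacobi iterations, and ask how large the speedup over Jacobi can be.
The Jacobi matrix is assumed symmetric and nonnegative, with spectral radius
$\mu<1$, and no over-relaxation is used. We prove that the maximal speedup in
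dimension $n$ tends to infinity, but more slowly than every fixed iterate of the
logarithm: it lies between $(\log^*n)^{1/3}/C$ and $\exp((\log^*n)^{C\log^*n})$.
For Jacobi matrices of unrestricted dimension with at most $\Delta$ nonzero
elements per row we find the infimum of the convergence factor exactly. It is the
root $\lambda$ of $\mu=\Delta\sqrt\lambda\,(1-\lambda^{1/\Delta})/(1-\lambda)$, so
that the supremum of the speedup is $2\Delta$. Both upper bounds on the speedup
extend to nonperiodic, adaptive and asynchronous schedules.
\end{abstract}

\section{Introduction}
\label{intro}

Consider a linear system of order $n\ge2$ with a {\em Stieltjes matrix}, that is, a
symmetric positive definite matrix with nonpositive off-diagonal elements. After a
symmetric diagonal scaling it reads $x=B_Jx+c$, where the Jacobi matrix
$B_J=[b_{ij}]$ has zero diagonal and
\begin{equation}
B_J=B_J^T\ge O,\qquad \mu:=\rho(B_J)<1.
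\label{hyp}
\end{equation}
These hypotheses are in force throughout. We also take $B_J$ irreducible, since
otherwise the system decouples.

How much faster than Jacobi can an iteration be if it performs the same
multiplications in a better order? Varga \cite{V} answered this question for the
Gauss-Seidel method. No ordering of the unknowns gives a spectral radius below
$\mu^2$, the value attained by the consistent orderings of Young \cite{Y}.
Symmetric Gauss-Seidel, which can be run at the cost of a single sweep \cite{CW},
may do better.

Novati, Tagliaferro and Zennaro \cite{NTZ} widened the question by ordering the
single elements of $B_J$ instead of its rows. They proved that, for a convergent
nonnegative $B_J$, refining such a splitting never slows down the iteration. This
bounds the speedup from below. We look for bounds from above, and we also allow the
elements to be repeated.

\begin{definition}
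A {\em schedule of multiplicity $k$} is a finite sequence $\B=\{B_1,\ldots,B_d\}$
of nonzero matrices, each obtained from $B_J$ by setting some elements to zero,
such that every nonzero element of $B_J$ occurs in at most $k$ of them. It is a
{\em $k$-fold splitting} if every such element occurs at least once.
\end{definition}

The associated method keeps a copy $y_{ij}$ of $x_j$ for each $b_{ij}\ne0$. At the
{\em stages} $t=1,\ldots,d$ it sets
\begin{equation}
y_{ij}(t)=\left\{\begin{array}{ll}x_j(t-1)&\mbox{if }(B_t)_{ij}\ne0,\\
y_{ij}(t-1)&\mbox{otherwise},\end{array}\right.
\qquad x_i(t)=c_i+\sum_jb_{ij}y_{ij}(t),
\label{method}
\end{equation}
the last formula holding also for $t=0$. Each occurrence of an element costs one
multiplication. We write $\B$ also for the iteration matrix of the cycle
$y(0)\mapsto y(d)$. For $k=1$ these are the methods of \cite{NTZ}, except that only
the components that are actually read are stored, which leaves the nonzero
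eigenvalues unchanged. We count a cycle as $k$ Jacobi iterations and define the
{\em convergence factor} and the {\em speedup} as
$$
\rho(\B)^{1/k}\qquad\mbox{and}\qquad sp(\B):=\frac{\log\rho(\B)}{k\log\mu}.
$$

Let $S(n)$ be the supremum of $sp(\B)$ over all matrices (\ref{hyp}) of order at
most $n$, all $k$ and all $k$-fold splittings. Let $\log^*n$ be the number of times
that $\log_2$ must be applied to $n$ to reach a value $\le1$. Our main result,
Theorem~\ref{main}, is that for $n\ge3$ and an absolute constant $C$,
\begin{equation}
C^{-1}(\log^*n)^{1/3}\le S(n)\le\exp\big((\log^*n)^{C\log^*n}\big).
\label{Sn}
\end{equation}
Thus no constant bounds the speedup, and yet $S(n)=o(\log\log\cdots\log n)$ for any
fixed number of logarithms. For rows with at most $\Delta$ nonzero elements and
unrestricted dimension, Theorem~\ref{exact} gives the infimum of the convergence
factor for every $\mu$. The supremum of the speedup is then $2\Delta$.

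Scheme (\ref{method}) is a form of the chaotic relaxation of Chazan and Miranker
\cite{CM,FS}, with $k$ bounding the number of messages on each link. It also
underlies the edge-based push method of Wang et al.\ \cite{W}. The gains reported
there come from using small elements rarely, which our way of counting the cost does
not reward. Comparisons in favour of asynchronous schedules are known for message
passing as well \cite{EMK}. Frisk et al.\ \cite{Fr} bound from below the length of
edge schedules that terminate exactly over a semiring. We know of no published upper
bound on the speedup of (\ref{method}).

In Section~\ref{test} we reduce the problem to a single initial error.
Section~\ref{sparse} treats rows of bounded length and constructs the fast
splittings. Section~\ref{tools} develops the tools for the upper bound in
(\ref{Sn}), which is proved in Section~\ref{dimension}. Section~\ref{conclusions}
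lists what remains open. The letter $C$ denotes absolute constants, not always the
same.

\section{A test error for all schedules}
\label{test}

Let $v>0$ satisfy $B_Jv=\mu v$ and $\|v\|_2=1$. We set
$$
P_{ij}:=\frac{b_{ij}v_j}{\mu v_i},\qquad w_{ij}:=v_i^2P_{ij}=w_{ji},\qquad
[f]:=\sum_iv_i^2f(i).
$$
The matrix $P$ is stochastic and self-adjoint for the scalar product $[fg]$, and
\begin{equation}
2[f\,(I-P)g]=\sum_{i,j}w_{ij}(f(j)-f(i))(g(j)-g(i)).
\label{green}
\end{equation}
The errors obey (\ref{method}) with $c=0$. The {\em test error} is the solution
with $c=0$ and $y_{ij}(0)=v_j$, so that $x(0)=\mu v$.

\begin{lemma}
For every schedule the test error is positive and nonincreasing in $t$, and
$y_{ij}(t)\ge x_j(t-1)$. If $v^Tx(d)\ge\alpha\lambda^k$ for all $k$ and all
schedules of multiplicity $k$, with $\alpha,\lambda>0$ fixed, then
$\rho(\B)\ge\lambda^k$ for every $k$-fold splitting.
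\label{reduction}
\end{lemma}
\begin{proof}
Initially $x_j\le y_{ij}$. While this holds, a stage can only decrease $y$, hence
$x$, and so it continues to hold. For the second claim, repeat the cycle $m$ times.
This gives $\|\B^m\|\ge\alpha'\lambda^{km}$ with $\alpha'>0$ independent of $m$,
and Gelfand's formula applies.
\end{proof}

\begin{remark}
\rm Suppose that $y_{ij}$ may receive any earlier value of $x_j$, and that $x_i$
moves only a fraction in $[0,1]$ of the way to its value in (\ref{method}). By
induction and monotonicity, the error started from $v$ dominates the test error of
the same schedule. Moreover, an adaptive rule run on this initial error produces
some schedule. Hence our lower bounds on $v^Tx(d)\le\|x(d)\|_2$ cover delays,
under-relaxation and adaptive orderings.
\label{async}
\end{remark}

\section{The case of rows of bounded length}
\label{sparse}

The function $\phi(z):=\log\big(2\sinh(z/2)/z\big)$, $z\ge0$, is convex and
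increasing, and $0\le\phi(z)\le z^2/24$. With $\lambda=e^{-z}$, the equation
\begin{equation}
\mu=\frac{\Delta\sqrt\lambda\,(1-\lambda^{1/\Delta})}{1-\lambda}
\label{root}
\end{equation}
becomes
\begin{equation}
\log\frac1\mu=\frac z{2\Delta}+\phi(z)-\phi(z/\Delta).
\label{rootlog}
\end{equation}
The right-hand side increases from $0$ to $\infty$. So (\ref{root}) has a unique
root $\lambda_\Delta(\mu)$ in $(0,1)$, which is continuous and increasing in $\mu$.

\subsection{A lower bound for the convergence factor}

\begin{proposition}
Consider a schedule of multiplicity $k$ in which each row occurs in at most
$\Delta k$ stages, as is the case if $B_J$ has at most $\Delta$ nonzero elements per
row. Then the test error satisfies $v^Tx(d)\ge\mu\,\lambda_\Delta(\mu)^{k+1}$.
\label{lower}
\end{proposition}
\begin{proof}
Put $F_i=\log(v_i/x_i)$ and $Y_{ij}=\log(v_j/y_{ij})$, so that
\begin{equation}
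\sum_jP_{ij}e^{F_i(t)-Y_{ij}(t)}=1/\mu.
\label{logeq}
\end{equation}
On $(t-1,t]$ interpolate $F_i$ linearly and give $Y_{ij}$ the constant value
$Y_{ij}(t)$. By Lemma~\ref{reduction}, $F_i$ is nondecreasing and $Y_{ij}\le F_j$.
Write $[F(d)-F(0)]=(k+1)z$, where we may assume $z>0$. We estimate
$$
X:=\sum_{i,j}w_{ij}\int_0^de^{F_i-Y_{ij}}\,dF_i
$$
in two ways. By (\ref{logeq}) and concavity,
$$
X=\frac1\mu\sum_iv_i^2\sum_t\big(1-e^{F_i(t-1)-F_i(t)}\big)
\le\frac{\Delta(k+1)}\mu\big(1-e^{-z/\Delta}\big),
$$
because each $F_i$ has at most $\Delta(k+1)$ nonzero increments.

Next, for each $(i,j)$, cut $[0,d]$ into $k+1$ intervals, possibly empty, on which
$Y_{ij}$ is constant. Let $\zeta$ be the increment of $F_i$ on such an interval and
$o$ the mean of $F_i-Y_{ij}$ with respect to $dF_i$. The integral over the interval
equals $\zeta e^{o+\phi(\zeta)}$. Summing over all pairs and intervals, we have
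$\sum w_{ij}\zeta=(k+1)z$ and, by convexity,
$\sum w_{ij}\zeta\phi(\zeta)\ge(k+1)z\phi(z)$. Since $w$ is symmetric and $F(0)$ is
constant,
$$
\sum w_{ij}\zeta o\ge\sum_{i,j}w_{ij}\int_0^d(F_i-F_j)\,dF_i
=\frac14\sum_{i,j}w_{ij}(F_i(d)-F_j(d))^2\ge0.
$$
Jensen's inequality with the weights $w_{ij}\zeta$ now gives
$X\ge(k+1)ze^{\phi(z)}$.

The two estimates yield $2\mu\sinh(z/2)\le\Delta(1-e^{-z/\Delta})$, that is,
$e^{-z}\ge\lambda_\Delta(\mu)$. Finally,
$v^Tx(d)=[e^{-F(d)}]\ge e^{-[F(d)]}=\mu e^{-(k+1)z}$.
\end{proof}

\subsection{A family of nearly optimal splittings}

Suppose that only one neighbour of an unknown changes between two of its
relaxations. Then one multiplication relaxes the whole row. We build finite graphs
on which this happens at almost every step, using the following result of Gravin,
Sun and Tang \cite[Lemma~2.4]{GST}. For a set $X=\{X_1<\cdots<X_M\}$ and
$T\subseteq\{1,\ldots,M\}$, write $X_T=\{X_a:a\in T\}$.

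\begin{lemma}
For every $M\ge2$ and $\varepsilon>0$ there is a random $M$-element subset $X$ of
$\{1,\ldots,N\}$ such that the laws of $X_T$ and $X_{T'}$ are within $\varepsilon$
in total variation whenever $|T|=|T'|$. One can take for $N$ a tower of $M-1$
numbers, each $O(M^2/\varepsilon)$.
\label{osi}
\end{lemma}

\begin{proposition}
Let $0<\mu<\beta<1$, $\Delta\ge1$ and $k\ge3$. There are a matrix (\ref{hyp}) with
at most $\Delta$ nonzero elements per row and a $k$-fold splitting such that
$$
\rho(\B)\le\frac{2\lambda_\Delta(\beta)^{k-2}}{1-\beta}.
$$
The order is at most $2(\beta/\mu)\lceil N^M/\varepsilon\rceil$, where
$M=2(k-1)\Delta$, $1+6\Delta\varepsilon=\beta/\mu$ and $N$ is given by
Lemma~\ref{osi}.
\label{construction}
\end{proposition}
\begin{proof}
{\em The matrix.} Put $m=(k-1)\Delta$. For each {\em colour}
$\kappa\in\{1,\ldots,\Delta\}$, cut $\{1,\ldots,m\}$ after every integer congruent
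to $\kappa$ modulo $\Delta$. This gives at most $k$ segments. Take a left and a
right copy of $\{1,\ldots,m\}$ and merge them in the order: first left segment,
first right segment, second left segment, and so on. Let $T_\kappa$ and
$T'_\kappa$ be the positions of the two copies in $\{1,\ldots,M\}$.

Rounding the law in Lemma~\ref{osi}, we get a list $\Omega$ of
$\lceil N^M/\varepsilon\rceil$ sets whose uniform law has the same property with
$3\varepsilon$. For each $m$-element set $\tau$, let $n_\tau$ be the largest of the
$2\Delta$ numbers $\#\{X\in\Omega:X_T=\tau\}$, $T\in\{T_\kappa,T'_\kappa\}_\kappa$.
Then $\sum_\tau n_\tau\le(1+6\Delta\varepsilon)|\Omega|$.

Take $n_\tau$ left and $n_\tau$ right vertices of {\em type} $\tau$. For each
$\kappa$ and each $X\in\Omega$, join a left vertex of type $X_{T_\kappa}$ to a right
vertex of type $X_{T'_\kappa}$ by an edge of colour $\kappa$. By the choice of
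$n_\tau$, we can do so without giving any vertex two edges of the same colour. The
two types determine the colour, so the graph is simple. Its average degree is at
least $\Delta\mu/\beta$. Hence the adjacency matrix of some connected component has
spectral radius at least $\Delta\mu/\beta$. We scale it to have spectral radius
$\mu$ and call it $B_J$. Its elements are at most $\beta/\Delta$.

{\em The splitting.} The type of a vertex lists its $m$ relaxation times. If
$\{i,j\}$ has colour $\kappa$, we use $b_{ij}$ at the first time of each
$\kappa$-segment of $i$. Empty stages are deleted. This is a $k$-fold splitting. The
vertex $j$ does not change during a segment of $i$. So, right after its $a$-th time,
$i$ has the value $x_i[a]=\sum_jb_{ij}x_j$, computed with the current values of all
its neighbours.

If $i$ is a left vertex, its neighbours are then at their times
$\max(a-\xi,0)$, with distinct $\xi\in\{1,\ldots,\Delta\}$. If $i$ is a right
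vertex, they are at their times $\min(a+\xi,m)$, with distinct
$\xi\in\{0,\ldots,\Delta-1\}$.

{\em The spectral radius.} Let $c=0$ and $y_{ij}(0)=1$, so that $x_i[0]\le1$. Put
$\lambda=\lambda_\Delta(\beta)$ and $\theta=\lambda^{1/\Delta}$. By (\ref{root}),
$$
\frac\beta\Delta\sum_{\xi=1}^\Delta\theta^{-\xi}=\lambda^{-1/2},\qquad
\frac\beta\Delta\sum_{\xi=0}^{\Delta-1}\theta^{\xi}=\lambda^{1/2}.
$$
Let $x^*$ be the maximum of $x_i[m]$ over the left vertices. We claim that, for
$1\le a\le m$,
$$
x_i[a]\le\lambda^{-1/2}\theta^a+\beta x^*\quad(i\mbox{ left}),\qquad
x_i[a]\le\theta^a+\beta x^*\quad(i\mbox{ right}).
$$
Indeed, by induction on the stages, the neighbours of a left vertex have values at
most $\theta^{a-\xi}+x^*$, and those of a right vertex at most
$\lambda^{-1/2}\theta^{a+\xi}+x^*$. This remains true when $a-\xi\le0$ or
$a+\xi>m$. The two identities then give the claim.

Taking $a=m$ we get $x^*\le\lambda^{k-3/2}/(1-\beta)$. At the end of the cycle every
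$y_{ij}$ is some $x_j[a]$ with $a\ge m-\Delta$, and $a=m$ if $j$ is left. So it is
at most $\lambda^{k-2}+x^*$. As $\B\ge O$, this bounds $\|\B\|_\infty$.
\end{proof}

\begin{theorem}
Fix $\Delta\ge1$ and $\mu\in(0,1)$. Over all matrices (\ref{hyp}), of any order,
with at most $\Delta$ nonzero elements per row, over all $k$ and all $k$-fold
splittings,
$$
\inf\rho(\B)^{1/k}=\lambda_\Delta(\mu).
$$
If $\mu$ also varies, then $\sup sp(\B)=2\Delta$.
\label{exact}
\end{theorem}
\begin{proof}
Lemma~\ref{reduction} and Proposition~\ref{lower} give one inequality. For the
other, let $k\to\infty$ and then $\beta\to\mu$ in Proposition~\ref{construction}.
By (\ref{rootlog}), $z/\log(1/\mu)$ is at most $2\Delta$ and tends to $2\Delta$ as
$\mu\to1$.
\end{proof}

\begin{remark}
\rm Since $\lambda_1(\mu)=\mu^2$, Proposition~\ref{lower} extends Varga's inequality
to all schedules that relax each row at most $k$ times. The value
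$\lambda_2(\mu)=(\mu/(2-\mu))^2$ is the limiting factor of symmetric Gauss-Seidel on
large tridiagonal Toeplitz matrices, which therefore no schedule can improve. If
$\Delta\to\infty$ and then $\mu\to1$, the optimal rate $-\log\lambda_\Delta(\mu)$
behaves like $\sqrt{24(1-\mu)}$, against $\sqrt{8(1-\mu)}$ for optimal SOR in
Young's theory. Theorem~\ref{main} shows that such a gain needs enormous dimensions.
\end{remark}

\section{Tools for the dependence on the dimension}
\label{tools}

We fix a schedule of multiplicity $k$. It has $d\le kn^2$ stages. We shall measure
the progress of each unknown by a quantity called mass, and cover most of the mass
by intervals of stages in which two adjacent unknowns both make moderate progress.
Few such intervals can pass without a use of the elements that link the two
unknowns, and so the total mass cannot be large.

The difficulty is that different unknowns progress at different stages. The
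intervals must depend on the unknown, but vary slowly across the graph. We measure
this variation by an energy.

\subsection{A linear counting process}

Run (\ref{method}) with $P$ in place of $B_J$, with $c_i=1$ and with zero initial
copies. Call the unknowns $H_i$ and the copies $Z_{ij}$. As in
Lemma~\ref{reduction}, they are nondecreasing and $R_{ij}:=H_j-Z_{ij}\ge0$. Put
$$
\eta:=1-(I-P)H,\qquad U_t:=H(t)-H(t-1),\qquad G:=\sum_t[U_t].
$$
Then $\eta_i=\sum_jP_{ij}R_{ij}$, $0\le U_t\le\eta(t-1)$ and $H(t)\le1+t$. By
induction and Jensen's inequality, the test error satisfies
$x_i\ge v_i\mu^{H_i}$ and $y_{ij}\ge v_j\mu^{Z_{ij}}$. Hence
\begin{equation}
v^Tx(d)\ge\mu^{1+G}.
\label{G}
\end{equation}
Telescoping and (\ref{green}) give
\begin{equation}
\sum_t\big[U_t\,(\eta(t-1)+\eta(t))\big]=2G-[H(d)(I-P)H(d)]\le2G.
\label{budget}
\end{equation}

The residual $\eta$ is bounded only from below. We correct this by the least action
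principle of the divisible sandpile \cite{LP}. For an interval $J$ of stages we
write $U_J=\sum_{t\in J}U_t$, and likewise $u_J$ below.

\begin{lemma}
There are vectors $u_t\ge0$ such that $\tilde G:=\sum_t[u_t]\ge G$,
$\sum_tu_t\le kn^2$,
\begin{equation}
|(I-P)u_J|\le1000\quad\mbox{for every interval }J,
\label{drift}
\end{equation}
and $\sum_t[u_t1_{u_t\ne U_t}]\le\tilde G/500$.
\label{regular}
\end{lemma}
\begin{proof}
Consider the vectors $f\ge H(t)$ with $1-(I-P)f\le1000$. They form a closed set
that contains the constant $1+t$ and is stable under minima. Let $\tilde H(t)$ be
its least element, and put $\tilde\eta=1-(I-P)\tilde H$. Then $\tilde H(0)=1$ and
$\tilde H$ is nondecreasing in $t$. Put $u_t=\tilde H(t)-\tilde H(t-1)$.

If $\tilde H_i>H_i$, then $\tilde\eta_i=1000$ by minimality. If $\tilde H_i=H_i$,
then $\tilde\eta_i\ge\eta_i\ge0$. This proves (\ref{drift}). Also,
$u_t(i)\ne U_t(i)$ forces $\tilde\eta_i(t-1)+\tilde\eta_i(t)\ge1000$. Since
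(\ref{budget}) holds for $\tilde H$ as well, the last claim follows.
\end{proof}

We call $u_J(i)$ the {\em mass} of $J$ at $i$. For a function $\chi(i,t)$ we put
$\|\chi\|:=\sum_t[u_t|\chi(\cdot,t)|]$. The mass of a set of pairs $(i,t)$ is the
norm of its indicator.

\subsection{Cells}

Join every two vertices $i,j$ with $w_{ij}>0$ by a segment of unit length, and
extend each $u_J$ linearly along it. Functions on this network are continuous, and
Lipschitz on each segment. A dot denotes the derivative along the segment from $i$
to $j$. We write $\la f\ra$ for the sum over $(i,j)$ of $w_{ij}$ times the integral
of $f$ along that segment.

A {\em form} is an expression $\psi=\sum_Jc_J\dot u_J$, where the $c_J$ are
functions. Its derivative is $\dot\psi=\sum_J\dot c_J\dot u_J$. Its {\em size} is
$|\psi|_1:=\sum_J|c_J|$, for any chosen representation. The next lemma is an
inequality of Caccioppoli type.

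\begin{lemma}
If $\dot\psi\ge0$ and $\psi^2\le\Theta\dot\psi$ wherever $g\ne0$, with
$\Theta\ge0$, then
$$
\la g^2\dot\psi\ra\le4\la\Theta\dot g^2\ra+C[g^2|\psi|_1].
$$
\label{absorb}
\end{lemma}
\begin{proof}
By (\ref{green}) and (\ref{drift}), every form satisfies
$\la\dot\psi\ra=2\sum_J[c_J(I-P)u_J]\le2000[|\psi|_1]$. Apply this to $g^2\psi$,
whose derivative is
$g^2\dot\psi+2g\dot g\psi\ge\frac12g^2\dot\psi-2\Theta\dot g^2$.
\end{proof}

\begin{definition}
A {\em cell} $(J,g,\ell)$ consists of an interval $J$ of stages, an integer
{\em level} $\ell\ge2$, and a {\em weight} $g\ge0$ on the network which vanishes
unless $2^{\ell-1}<u_J<2^{\ell+1}$. Its {\em mass}, {\em energy} and
{\em covering function} are
$$
\M=[g^2u_J],\qquad\E=4^\ell\la\dot g^2\ra,\qquad\chi(i,t)=g(i)^21_J(t).
$$
For a family $\F$ of cells we denote their sums by $\M(\F)$, $\E(\F)$ and $\chi_\F$.
\end{definition}

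Let $\gamma_\ell(u)=\cos\big(\frac\pi2(\log_2u-\ell)\big)$ if $|\log_2u-\ell|<1$,
and $\gamma_\ell(u)=0$ otherwise. For $u>0$ we have
$\sum_\ell\gamma_\ell(u)^2=1$ and $|\gamma_\ell'(u)|\le C/u$.

\subsection{Binary subdivisions}

Let the interval $J$ of a cell be divided into subintervals called {\em atoms}.
Adding empty atoms if needed, we regard them as the leaves of a complete binary
tree, whose nodes are intervals. For a node $K\ne J$, let $q_K$ be the ratio of
$u_K$ to the mass of its parent. The next estimate is the key one. Its energy term
does not depend on the depth of the tree, nor on the number of scales.

\begin{lemma}
Every cell satisfies
$$
\Big\la g^2\sum_{K\ne J,\ u_K\ge2}u_K^2\dot q_K^2\Big\ra\le C(\E+\ell\M).
$$
\label{rotation}
\end{lemma}
\begin{proof}
Put $\nu=2^\ell$. Let $\Xi$ be the $C^1$ function that vanishes on $[0,1]$ and has
$\Xi''(u)=u^{-2}+(u\nu)^{-1/2}$ for $u>1$. Put $\theta(u)=\Xi(u)/u$. On $[0,2\nu]$
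we have
$$
\theta\le\Xi'\le4,\qquad(\Xi')^2\le C\theta,\qquad
\theta(u)\ge1/16\ \mbox{ for }u\ge2.
$$
For an internal node $K$ with children of masses $a$ and $b$, put $u=a+b$, $q=a/u$
and
$$
\psi_K:=\theta(u)(2q-1)(b\dot a-a\dot b)+u^2\theta'(u)\,q(1-q)\,\dot u.
$$
This does not depend on the order of the children. The factor
$b\dot a-a\dot b=u^2\dot q$ has zero derivative, and $(u^2\theta')'=u\Xi''$. The
mixed terms cancel, and we get
$$
\dot\psi_K=2\theta(u)u^2\dot q^2+u\Xi''(u)\,q(1-q)\,\dot u^2.
$$
Define
$\psi:=\sum_K\psi_K+\Xi(u_J)\dot u_J+\sum_{{\rm leaves}\ T}\Xi(u_T)\dot u_T$. Then
\begin{equation}
\dot\psi\ge\sum_K\dot\psi_K+\sum_T\Xi'(u_T)\dot u_T^2.
\label{gain}
\end{equation}

By telescoping, $\psi=\sum_K\hat\psi_K+2\sum_T\Xi(u_T)\dot u_T$, where
$$
\hat\psi_K=\psi_K+\Xi(u)\dot u-\Xi(a)\dot a-\Xi(b)\dot b.
$$
At a given point, name the children so that $b\le a$. The coefficients of $\dot a$
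and $\dot b$ in $\hat\psi_K$ are then at most $Cb\,\Xi'(u)$ in modulus. To see this,
use $0\le u^2\theta'\le u\Xi'$, the bound $b\,\Xi'(u)$ for both $\Xi(u)-\Xi(a)$ and
$\Xi(b)$, and the identity $1-q(2q-1)=(1+2q)b/u$.

Where $g\ne0$, a leaf lies in at most $C\ell$ smaller children of nodes of mass
$>1$. Hence $|\psi|_1\le C\ell u_J$. Moreover $|\dot a|,|\dot b|\le|\dot u|+u|\dot q|$.
So (\ref{gain}) and the Cauchy-Schwarz inequality give
$$
\psi^2\le C\dot\psi\,\Big(\sum_Kb^2+\sum_Kb\sqrt{u\nu}+\sum_Tu_T^2\Big)
\le C\nu^2\dot\psi.
$$
Here the first two sums telescope, since $b^2\le u^2-a^2-b^2$ and
$b\sqrt u\le4(u^{3/2}-a^{3/2}-b^{3/2})$. Now apply Lemma~\ref{absorb} and
(\ref{gain}).
\end{proof}

\vskip 0.2cm

We use a randomized version of the heavy path decomposition \cite{ST}. Fix a
function $\sigma$ equal to $1$ on $[0,2/3]$ and to $0$ on $[3/4,1]$, with
$\sqrt\sigma$ and $\sqrt{1-\sigma}$ Lipschitz. At each point of the network,
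{\em mark} the nodes $K\ne J$ independently with probabilities $\sigma(q_K)$. Give a
marked node the {\em label} $\ell'$ with probability $\gamma_{\ell'}(u_K)^2$. The
root is marked with label $\ell$. Nodes of zero mass are marked with label
$-\infty$.

A {\em history} is a node $K$ together with the outcomes along the path from the
root to $K$, where $K$ is marked with a label $\ell'\ge2$. If $p$ is its
probability, we call the cell $(K,g\sqrt p,\ell')$ a {\em descendant} of
$(J,g,\ell)$. Descendants of descendants are again descendants.

\begin{lemma}
The descendants of a cell have total mass at most $C\ell\M$ and total energy at most
$C(\E+\ell\M)$.
\label{descendants}
\end{lemma}
\begin{proof}
Call $K\ne J$ {\em light} if $q_K\le3/4$ and $u_K\ge2$. Only the root and the light
nodes carry histories of positive probability. Where $g\ne0$, for every node $K'$,
\begin{equation}
\sum_{K\ \rm light}u_K\le C\ell u_J,\qquad
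\sum_{K\subseteq K',\ K\ \rm light}u_K^2\le Cu_{K'}^2.
\label{light}
\end{equation}
The first bound holds because a path has at most $C\ell$ light nodes, and it gives
the claim on the mass. The second holds because $u_K^2\le3ab$, where $a,b$ are the
masses of $K$ and its sibling, and $\sum2ab$ telescopes.

Let ${\cal I}_K$ be the sum, over the outcomes at $K$, of the squared derivatives of
the square roots of their probabilities. Then
${\cal I}_K\le C\dot q_K^2+C\sigma(q_K)\dot u_K^2/u_K^2$. For independent outcomes
these quantities add, since the mixed terms vanish. By (\ref{light}), the total
energy is therefore at most
$$
C\E+C\Big\la g^2\sum_{K\ne J,\ u_K\ge2}u_K^2{\cal I}_K\Big\ra .
$$
The terms with $\dot q_K^2$ are bounded by Lemma~\ref{rotation}. For the others,
apply Lemma~\ref{absorb} to the form $(u_K-2)_+\dot u_K$ and the weight
$g\sqrt{\sigma(q_K)}$, with $\Theta=(u_K-2)_+^2$. Then sum over $K$, using
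(\ref{light}) and Lemma~\ref{rotation} again.
\end{proof}

\subsection{Stable choices}

Put $N_0=3$ and $N_r=2^{N_{r-1}-1}$. The next lemma adapts the recursion used for
private interior points \cite{BNSV} and for reproducible medians \cite{ILPS}. For
vectors on an ordered set, $|a|_*$ is the largest modulus of a sum of consecutive
components.

\begin{lemma}
To each probability vector $a$ on $\{1,\ldots,N_r\}$ one can assign a random index
$e$ such that $\sum_{j\le e}a_j>0$ and $\sum_{j\ge e}a_j>0$, and such that the laws
assigned to $a$ and $a'$ are within $C^{r+1}|a-a'|_*$ in total variation.
\label{interior}
\end{lemma}
\begin{proof}
For $r=0$, draw $e$ from $a$. For $r\ge1$, take the binary tree of depth
$D=N_{r-1}-1$. Let $m(j)$ be the largest $a$-mass of a node of depth $j$, and put
$m(D+1)=0$. Truncate $m$ to $[2/3,5/6]$ and apply the case $r-1$ to its normalized
decrements. We get $j$ with $m(j-1)>2/3$ and $m(j)<5/6$. Let $K$ be the unique node
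of depth $j-1$ with mass $>2/3$.

If $K$ is a leaf, return it. Otherwise the two ends and the midpoint of $K$ cut the
mass into four parts, each $<5/6$. So at least one of the three cuts has on its left
a mass $f\in[1/12,11/12]$. Choose a cut with probability proportional to $f(1-f)$,
and return the last index before it.

The vectors of decrements of $a$ and $a'$ differ by at most $12|a-a'|_*$. If
$|a-a'|_*<1/6$, the same $j$ gives the same $K$. The last step is Lipschitz with an
absolute constant. This proves the bound.
\end{proof}

\vskip 0.2cm

A stable random choice can be turned into weights of small energy.

\begin{lemma}
Let $(J,g,\ell)$ be a cell, $\nu=2^\ell$ and $0<\delta<1$. Put
$\varepsilon_{ij}=\nu^{-1}\max_{K}|u_K(i)-u_K(j)|$, the maximum being over the
subintervals of $J$. At the vertices with $g>0$, let probability vectors
$p(i)=(p_\alpha(i))$ be given, with
$\|p(i)-p(j)\|_1\le\delta^{-3}\varepsilon_{ij}$. Then there are functions
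$f_\alpha\ge0$ such that $\sum_\alpha[f_\alpha^2]\le[g^2]$ and
$$
\sum_\alpha\big[\,|f_\alpha^2-g^2p_\alpha|\,\big]\le C\delta[g^2],\qquad
\nu^2\sum_\alpha\la\dot f_\alpha^2\ra\le\delta^{-15}(\E+\M).
$$
\label{smoothing}
\end{lemma}
\begin{proof}
We may assume $[g^2]>0$. Put $m=\delta^{15}\nu^2[g^2]/(\E+\M)$ and
$P'=e^{m(P-I)}$. Let $w'_{ij}=v_i^2P'_{ij}$ and
${\cal D}'(f)=\sum w'_{ij}(f(i)-f(j))^2$. The matrix $P'$ satisfies (\ref{drift})
with $1000m$ in place of $1000$. By the spectral theorem,
${\cal D}'(g)\le m\la\dot g^2\ra$.

Work on the network of $P'$, extending $g$ linearly from the vertices. Let $F(t)$ be
the mass of the stages of $J$ up to $t$. Interpolate it linearly in $t$ and continue
it with slope $1$ beyond $J$. Put $\xi=\dot F$ and consider the form
$$
\psi=-\int(4\nu-F)_+\,\xi\,dF,
$$
the integral being over $t$. An integration by parts gives
$\dot\psi=\frac12\int_{F<4\nu}\xi^2dF$. Hence $\psi^2\le C\nu^3\dot\psi$, and
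clearly $|\psi|_1\le8\nu^2$.

If $g(i),g(j)>0$, then on the middle half of their segment $F<2\nu$ on $J$ and
$dF\ge|d\xi|/4$. Since $\xi$ starts from $0$, we have there
$\dot\psi\ge\max|\xi|^3/24\ge(\nu\varepsilon_{ij})^3/C$. Lemma~\ref{absorb} for $P'$
thus gives
$$
\sum_{i,j}w'_{ij}\min(g(i),g(j))^2\varepsilon_{ij}^3
\le Cm\big(\la\dot g^2\ra+[g^2]/\nu\big)\le C\delta^{15}[g^2].
$$

Put $g_\alpha=g\sqrt{p_\alpha}$ at the vertices. We have
$$
\sum_\alpha(g_\alpha(i)-g_\alpha(j))^2\le2(g(i)-g(j))^2
+2\min(g(i),g(j))^2\|p(i)-p(j)\|_1
$$
and $\|p(i)-p(j)\|_1\le\delta^2+\delta^{-13}\varepsilon_{ij}^3$. Therefore
$\sum_\alpha{\cal D}'(g_\alpha)\le C\delta^2[g^2]$.

Now let $f_\alpha=P'g_\alpha$, extended linearly on the original network. The
spectral theorem gives
$$
[f_\alpha^2]\le[g_\alpha^2],\qquad
[(f_\alpha-g_\alpha)^2]\le{\cal D}'(g_\alpha),\qquad
\la\dot f_\alpha^2\ra\le[g_\alpha^2]/m.
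$$
Summing over $\alpha$ and using the Cauchy-Schwarz inequality, we get the claims.
\end{proof}

\section{The maximal speedup in dimension $n$}
\label{dimension}

\subsection{Refinement of a cell}

Let $h\ge2$ be an integer and $L:=h^{C_0h}$, where $C_0$ is a large absolute integer
constant. The constants $C$ do not depend on $C_0$. For an integer $\ell>L$ put
$$
s=\lfloor\ell^{1/(6h)}\rfloor,\qquad\delta=\ell^{-3h},\qquad Q=48h^2,\qquad
\omega_r=(2s^2)^r\lfloor\ell^{1/3}\rfloor.
$$
Since $\ell^{1/h}>h^{C_0}$, for any given $C$ and large $C_0$ we have
\begin{equation}
Ch\le s,\quad C^h\le\ell,\quad C2^{-\omega_0}\le\delta,\quad
e^{-s/C}\le\ell^{-2Q},\quad\omega_h\le\ell/4-1.
\label{parameters}
\end{equation}

\begin{proposition}
Let $0\le r\le h$ and let $b\ge\ell/4$ be an integer. Consider a cell with interval
$J$, weight $g$ and level in $[b+\omega_r,2\ell-2r]$, divided into at most $N_r$
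atoms. Call a pair $(i,t)$, $t\in J$, {\em small} if the atom containing $t$ has mass
at most $2^{b+\omega_r}$ at $i$, and {\em tiny} if that mass is at most $2^b$. Put
$\Sm=\|g^21_{\rm small}\|$.

Then there is a family $\F$ of cells, whose intervals are unions of atoms and whose
levels lie in the {\em band} $[b,b+\omega_r)$, such that
\begin{itemize}
\item[{\rm (a)}] $\M(\F)\le\Sm+\ell^{2r}\delta\M$;
\item[{\rm (b)}] $\|(g^2-\chi_\F)_+1_{\rm tiny}\|\le r\Sm/s+\ell^{2r}\delta\M$;
\item[{\rm (c)}] $\E(\F)\le\delta^{-16r}(\ell^{-2Q}\E+\M)$.
\end{itemize}
\label{refine}
\end{proposition}
\begin{proof}
We use induction on $r$. For $r=0$ the empty family works, because the tiny atoms
carry a fraction at most $6\cdot2^{-\omega_0}\le\delta$ of the mass.

Let $r\ge1$. Arrange the atoms in a tree of depth $N_{r-1}-1$ and mark it as in
Section~\ref{tools}. Put $\omega=\omega_{r-1}$ and cut the band into $s^2$ parts
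$[b',b'+2\omega)$. We construct one family for each part. The final family is their
union, with all weights divided by $s$. By convexity, it suffices to prove (a) and
(c) for each part, and (b) on average over the parts.

{\em Step 1: stopped and open nodes.} Call a label {\em high} if it is at least
$b'+2\omega$. A node with a high label is {\em open} if fewer than $s$ nodes on its
path, itself included, have labels in the band. It is {\em stopped} if it is the
$s$-th node on its path with a label in the band. The root is open. We put into $\F$
the descendants whose history ends at a stopped node.

Consider the descendants whose history ends at the $j$-th node with a label in the
band. Their total mass is at most $\M$. Let $E_j$ be their total energy and
$T_j=\sum_{j'\ge j}E_{j'}$. Lemma~\ref{descendants} gives $T_1\le C(\E+\ell\M)$.
Applied to each of these descendants, it also gives
$$
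T_{j+1}\le C(T_j-T_{j+1}+\ell\M).
$$
Hence the stopped cells have total energy at most
\begin{equation}
T_s\le C(e^{-s/C}\E+\ell\M)\le C(\ell^{-2Q}\E+\ell\M).
\label{decay}
\end{equation}

{\em Step 2: side cells.} Let $(K,g',\ell')$ be a descendant whose history ends at
an open node, with mass $\M'$ and energy $\E'$. Put $\nu=2^{\ell'}$, so that
$2^{b'+\omega}\le\delta\nu$. At most one child of a node is unmarked. Following
unmarked children we get a maximal {\em chain} $K=K_0\supset K_1\supset\cdots$.

At a vertex with $g'>0$, let $a(j)$ be the mass of $K_j$, and $a(j)=0$ after the end
of the chain. Truncate $a$ to $[\delta\nu,2\delta\nu]$ and apply
Lemma~\ref{interior} to its $N_{r-1}$ normalized decrements. We get $e$ with
$$
a(e-1)>\delta\nu,\qquad a(e)<2\delta\nu.
$$
Let $p_E(i)$ be the probability that $K_{e-1}=E$.

We check the hypothesis of Lemma~\ref{smoothing}. We may assume
$\varepsilon_{ij}\le\delta/C$. Consider the nodes of mass $>\delta\nu$ at $i$ or at
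$j$. The marking probabilities of their children differ by at most
$C\varepsilon_{ij}/\delta$. They can differ only if both children have mass at least
$\delta\nu/10$ at $i$, and there are at most $C/\delta$ such nodes. So the marks of
all these children can be coupled to agree, except with probability
$C\varepsilon_{ij}/\delta^2$. When they agree, the two chains coincide as long as
either has mass $>\delta\nu$. The normalized decrements then differ by at most
$2\varepsilon_{ij}/\delta$ in $|\cdot|_*$. Hence
$\|p(i)-p(j)\|_1\le C^h\delta^{-2}\varepsilon_{ij}\le\delta^{-3}\varepsilon_{ij}$.
Let $f_E$ be the functions given by that lemma.

Let $K_E^-$ and $K_E^+$ be the parts of $K$ to the left and to the right of $E$.
Each is a union of fewer than $N_{r-1}$ siblings of nodes on the path from $K$ to
$E$. We take these siblings as its atoms and define the {\em side cells}
$$
\big(K_E^\pm,\ f_E\,\gamma_j(u_{K_E^\pm}),\ j\big),\qquad b'+\omega\le j\le\ell'+1.
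$$
For these $j$, the sum $\Gamma=\sum_j\gamma_j^2$ equals $1$ on $[\delta\nu,2\nu]$ and
vanishes beyond $4\nu$. Therefore
\begin{equation}
\sum_{E,\pm}\Big[u_{K_E^\pm}\,\big|\,g'^2p_E-f_E^2\,\Gamma(u_{K_E^\pm})\big|\Big]
\le C\delta\M'.
\label{ideal}
\end{equation}
The energy of these cells is at most
$C\sum_{E,\pm}\la\nu^2\dot f_E^2+f_E^2\dot u^21_{u<4\nu}\ra$, where $u=u_{K_E^\pm}$.
By Lemma~\ref{absorb} for the form $-(4\nu-u)_+\dot u$, this is at most
$C\delta^{-15}(\E'+\M')$.

Sum over the open histories and use Lemma~\ref{descendants}. The errors
(\ref{ideal}) total at most $C\delta\ell\M$. The side cells have total mass at most
$C\ell\M$ and total energy at most $C\delta^{-15}(\E+\ell\M)$.

The levels of the side cells exceed the original level by at most $2$. So the
inductive hypothesis applies to each of them with the band $[b',b'+\omega)$. We add
the resulting families to $\F$. Together with (\ref{decay}), this proves (c).

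{\em Step 3: proof of (a).} Fix a pair $(i,t)$ and an outcome of all the random
choices. The stage $t$ may lie in a stopped node. Or it may lie in an atom of mass at
most $2^{b'+\omega}$ of $K_E^\pm$, for an open node $K$. Such an atom contains no
high label. So in the second case $K$ is the last node with a high label on the path
to $t$, and that path has no stopped node. Thus all these events are mutually
exclusive, and each implies that $(i,t)$ is small. By (\ref{ideal}),
\begin{equation}
\M(\mbox{stopped cells})+\sum_{\rm side\ cells}\Sm_{\rm side}\le\Sm+C\delta\ell\M,
\label{packing}
\end{equation}
where $\Sm_{\rm side}$ refers to the band $[b',b'+\omega)$. The inductive hypothesis
now gives (a).

{\em Step 4: proof of (b).} Let $(i,t)$ be tiny. Call the outcome {\em bad} if one
of the first $s$ labels in the band, along the path to $t$, lies in
$[b',b'+2\omega)$. This happens for at most $s$ of the $s^2$ parts. On average, the
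bad outcomes thus account for a mass at most $\Sm/s$.

Suppose that the outcome is not bad, and look at the first marked node on the path
that is not open. If its label is high, it is stopped, and $t$ is covered. Otherwise
its label is below $b'$, so it has mass $<2^{b'}$, and its parent lies on the chain
of an open node $K$. If there is no such node at all, the leaf containing $t$ is
itself the end of the chain of an open node $K$.

In the last two cases $t$ lies in an atom of mass at most $2^{b'}$ of $K_E^\pm$,
unless it lies in $E$. As $u_E>\delta\nu$, the node $E$ is not the leaf containing
$t$. So, if $t\in E$, then $t$ lies in $K_e$ or in a child of $E$ of mass
$<2^{b'}$. These sets have total mass at most $4\delta\nu$. Summed over the open
histories, they account for at most $C\delta\ell\M$.

By (\ref{ideal}), up to a further $C\delta\ell\M$, the remaining mass is covered by
tiny pairs of the side cells. By the inductive hypothesis and (\ref{packing}), their
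uncovered part is at most $(r-1)\Sm/s+C\ell^{2r-1}\delta\M$. Adding up the losses we
obtain (b).
\end{proof}

\subsection{The main theorem}

\begin{theorem}
There is an absolute constant $C$ with the following properties. Let $n\ge3$ and
$K_n=\exp\big((\log^*n)^{C\log^*n}\big)$. For every matrix (\ref{hyp}) of order at
most $n$ and every schedule of multiplicity $k$, the test error satisfies
$$
v^Tx(d)\ge\mu^{1+kK_n}.
$$
Moreover, $C^{-1}(\log^*n)^{1/3}\le S(n)\le K_n$.
\label{main}
\end{theorem}
\begin{proof}
Let $h\ge2$ be the least integer with $N_h\ge2n^4+2$, so that $h\le\log^*n+C$. By
(\ref{G}) and Lemma~\ref{reduction}, the first claim and the upper bound on $S(n)$
follow from
\begin{equation}
G\le16^Lk.
\label{goal}
\end{equation}
Suppose that (\ref{goal}) fails. Since $G\le kn^2$, we then have $n>4^L$. Below,
$o(1)$ denotes quantities that tend to zero as $C_0\to\infty$, uniformly in
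everything else.

{\em Step 1: initial cells.} Give the stage $t$ the length $[u_t]$. Cut the stages
into consecutive blocks, closing a block as soon as its length reaches $n$. There are
at most $\tilde G/n+1$ blocks. Divide each block into atoms by taking alternately a
maximal run of length at most $n^{-3}$, possibly empty, and a single stage. This
gives at most $2n^4+2$ atoms per block.

Call a pair $(i,t)$ {\em large} if its atom has mass $>2^{L/4}$ at $i$. A run can be
large only where $v_i^2<n^{-3}$, and these vertices carry a mass at most $k$ by
Lemma~\ref{regular}. For the single stages we use that lemma and the bound
$\sum_t[U_t^2]\le2G$, which follows from (\ref{budget}). We find that the large pairs
have mass at most $(1/500+o(1))\tilde G$.

Start with the cells $(J,\gamma_\ell(u_J),\ell)$, where $J$ is a block and $\ell>L$.
Their covering function is at most $1$, and it leaves uncovered a mass at most
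$2^{L+1}(\tilde G/n+1)=o(1)\tilde G$. Their energy is at most
$C\sum_J\la\dot u_J^2\ra\le C\tilde G$, by Lemma~\ref{absorb} with $g=1$ and
$\psi=u_J\dot u_J$.

{\em Step 2: refinement.} For $j$ decreasing to $0$, replace each cell with level
$\ell\in(2^jL,2^{j+1}L]$ by the family of Proposition~\ref{refine}, with $r=h$ and
$b=\lceil\ell/4\rceil$. The new levels lie in $[\ell/4,\ell/2]$.

One replacement multiplies the mass by at most $1+1/\ell$. Outside the large pairs,
it uncovers a mass at most $3h\ell^{-1/(6h)}\M$. Define the reduced energy of a cell
of level $\ell$ as $\hat\E=\ell^{-2Q}\E$. By (c), the new cells have total reduced
energy at most $(16/\ell)^Q(\hat\E+\M)\le\hat\E+\M/\ell$.

The sums over $j$ are geometric, and $h^2L^{-1/(6h)}=o(1)$. So we end with a family
$\F$ with levels in $[L/4,L]$, with $\M(\F)\le(1+o(1))\tilde G$ and
$\E(\F)\le CL^{2Q}\tilde G$, and such that
\begin{equation}
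\|(1-\chi_\F)_+\|\le(1/500+o(1))\tilde G,\qquad
\|(\chi_\F-1)_+\|\le(1/500+o(1))\tilde G.
\label{cover}
\end{equation}
The second inequality follows from the first and from the bound on the mass.

{\em Step 3: cells shared by two neighbours.} Recall that any finite family of
intervals has a subfamily with the same union that covers no point more than twice.
Call a cell {\em faithful at $i$} if $g(i)>0$ and $U_J(i)\ge u_J(i)/2$.

If $g(i)>0$ and the cell is not faithful at $i$, then half of $u_J(i)$ lies on stages
with $u_t(i)\ne U_t(i)$. By Lemma~\ref{regular}, the pairs covered by such cells have
mass at most $4\tilde G/500$. By (\ref{cover}), the sum of $v_i^2g(i)^2u_J(i)$ over
all unfaithful cells and all $i$ is at most $(1/100+o(1))\tilde G$.

Now give each triple formed by $i$, $j$ and a cell the weight $w_{ij}g(i)^2u_J(i)$.
The triples with $g(j)<g(i)/2$ weigh at most $C2^{-L/4}\E(\F)=o(1)\tilde G$. For the
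others $g(i)^2u_J(i)\le16g(j)^2u_J(j)$. So the triples whose cell is not faithful at
both $i$ and $j$ weigh at most $(17/100+o(1))\tilde G$.

For each $(i,j)$, choose among the cells faithful at both a subfamily $\F_{ij}$ that
has the same union and covers no stage more than twice. By (\ref{cover}),
\begin{equation}
\sum_{i,j}w_{ij}\sum_{\F_{ij}}u_J(i)\ge\tilde G/2.
\label{shared}
\end{equation}

{\em Step 4: counting.} At most $4k$ intervals of $\F_{ij}$ contain a use of
$b_{ij}$ or of $b_{ji}$. They contribute at most $8k2^L$ to (\ref{shared}). In any
other interval $J$, the quantity $R_{ij}(t)$ is at least the increase of $H_j$ in $J$
up to $t$, and symmetrically. Hence
$$
U_J(i)U_J(j)\le\sum_{t\in J}\big(U_t(i)R_{ij}(t)+U_t(j)R_{ji}(t)\big).
$$
Faithfulness gives $u_J(i)\le32\cdot2^{-L/4}U_J(i)U_J(j)$. By (\ref{budget}), these
intervals contribute at most $256\cdot2^{-L/4}G=o(1)\tilde G$. Therefore
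$G\le\tilde G\le32\cdot2^Lk$, a contradiction. This proves (\ref{goal}).

{\em Step 5: the lower bound.} In Proposition~\ref{construction}, take $\Delta$
large, $k=\Delta^2$, $\mu=e^{-1/\Delta^2}$ and $\beta=\sqrt\mu$. By (\ref{rootlog})
and $\phi(z)\le z^2/24$, we have $\lambda_\Delta(\beta)\le e^{-1/(2\Delta)}$. Since
$k\log(1/\mu)=1$,
$$
sp(\B)\ge\frac{\Delta^2-2}{2\Delta}-\log(8\Delta^2)\ge\frac\Delta3.
$$
Here $M\le2\Delta^3$ and $1/\varepsilon\le C\Delta^3$. So, by Lemma~\ref{osi}, the
order of the matrix has $\log^*$ at most $C\Delta^3$. As $S(n)$ is nondecreasing and
at least $1$, the lower bound follows.
\end{proof}

\section{Conclusions}
\label{conclusions}

For Stieltjes matrices, reordering and repeating the multiplications of the Jacobi
method can give an arbitrarily large speedup. However, a speedup $R$ requires a
dimension that is a tower of exponentials, whose height tends to infinity with $R$.
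With at most $\Delta$ nonzero elements per row of $B_J$, the best convergence factor
is given by (\ref{root}) and the speedup never exceeds $2\Delta$. By
Remark~\ref{async}, delays, under-relaxation and adaptivity do not remove these
limits.

The two sides of (\ref{Sn}) do not match. By Theorem~\ref{main}, the height of the
tower needed for a speedup $R$ is at least of order $\log\log R/\log\log\log R$ and
at most of order $R^3$. Its true growth is open. The constant in the upper bound is
also large, so that for matrices of practical size the useful estimate is
Theorem~\ref{exact}. Finally, our proofs rely on nonnegativity. They do not cover
over-relaxation, nor Jacobi matrices with elements of both signs.

\begin{thebibliography}{99}

\bibitem{BNSV}
{\sc M. Bun, K. Nissim, U. Stemmer and S. Vadhan}, {\em Differentially private
release and learning of threshold functions}, in Proc. FOCS 2015.

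\bibitem{CM}
{\sc D. Chazan and W. Miranker}, {\em Chaotic relaxation}, Linear Algebra Appl., 2
(1969), pp.~199--222.

\bibitem{CW}
{\sc V. Conrad and Y. Wallach}, {\em A faster SSOR algorithm}, Numer. Math., 27
(1977), pp.~371--372.

\bibitem{EMK}
{\sc G. Elidan, I. McGraw and D. Koller}, {\em Residual belief propagation: informed
scheduling for asynchronous message passing}, in Proc. UAI 2006; arXiv:1206.6837.

\bibitem{Fr}
{\sc S. Frisk, S. Im, P. Koutris, B. Moseley, H. Ngo, K. Pruhs and H. Zhao},
{\em Optimal convergence of iterative methods for Datalog$^\circ$},
arXiv:2610.04062, 2026.

\bibitem{FS}
{\sc A. Frommer and D.~B. Szyld}, {\em On asynchronous iterations}, J. Comput. Appl.
Math., 123 (2000), pp.~201--216.

\bibitem{GST}
{\sc N. Gravin, E. Sun and Z.~G. Tang}, {\em Online ordinal problems: optimality of
comparison-based algorithms and their cardinal complexity}, in Proc. FOCS 2023;
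arXiv:2204.01418.

\bibitem{ILPS}
{\sc R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell}, {\em Reproducibility in
learning}, in Proc. STOC 2022.

\bibitem{LP}
{\sc L. Levine and Y. Peres}, {\em Strong spherical asymptotics for rotor-router
aggregation and the divisible sandpile}, Potential Anal., 30 (2009), pp.~1--27.

\bibitem{NTZ}
{\sc P. Novati, F. Tagliaferro and M. Zennaro}, {\em A general class of iterative
splitting methods for solving linear systems}, arXiv preprint, April 2024.

\bibitem{ST}
{\sc D.~D. Sleator and R.~E. Tarjan}, {\em A data structure for dynamic trees},
J. Comput. System Sci., 26 (1983), pp.~362--391.

\bibitem{V}
{\sc R.~S. Varga}, {\em Orderings of the successive overrelaxation scheme}, Pacific
J. Math., 9 (1959), pp.~925--939.

\bibitem{W}
{\sc H. Wang, Z. Wei, J. Gan, Y. Yuan, X. Du and J.-R. Wen}, {\em Edge-based local
push for personalized PageRank}, Proc. VLDB Endow., 15 (2022), pp.~1376--1389.

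\bibitem{Y}
{\sc D.~M. Young}, {\em Iterative Solution of Large Linear Systems}, Academic Press,
New York, 1971.

\end{thebibliography}

\end{document}
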